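\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\polylog}{polylog}
\allowdisplaybreaks

\title{Multi-Agent Low-Dimensional Linear Bandits with Personal Parameters:\\
The Minimax Value of a Shared Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suppose that $N$ agents play different linear bandits in $\R^d$. Their parameters are unrelated, except that all lie in the same unknown member of a known list of $K$ subspaces of dimension $m$. For finite action sets that vary arbitrarily but are chosen in advance, we show that the minimax regret per agent over $T\ge d^2$ rounds is
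\[
\sqrt{T\Big(m+\min\big\{mK/N,\ d\sqrt{m/N},\ d\big\}\Big)}
\]
up to logarithmic factors. No separation, diversity or exploration assumption is needed. The term $mK/N$ is attained with at most $K$ broadcasts in the whole system, each containing two subspace indices. The protocol is a black box: it lets $K$ agents with different reward functions select among any $K$ bandit algorithms at only polylogarithmic cost. In contrast, if action sets may react to past rewards and $m\ge2$, no number of agents can learn anything about the subspace in the worst case. For such action sets and ranks, this proves the conjecture of Hu et al.\ (2021) on the minimax regret of multi-task linear bandits.
\end{abstract}

\section{Introduction}

A linear bandit in $\R^d$ is much cheaper to learn if its parameter is known to lie in a given subspace of dimension $m\ll d$. Often one has only a list of $K$ candidates for that subspace. Chawla, Sankararaman and Shakkottai \cite{css} proposed that $N$ agents divide the search. Their agents exchange only subspace indices, and each estimates the parameter from its own samples. The benchmark is an oracle that is told the subspace. They approach it when $N$ is of order $K$, provided that a basis of every subspace can be played in every round. Their bound has an additive term of order $\Delta^{-6}$, where $\Delta$ is the distance from the parameter to the nearest wrong subspace.

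All agents in \cite{css} have the same parameter. Yet the idea of sharing only the subspace is most compelling when the parameters differ. There is then nothing else to share, and the oracle is a true limit. We determine when this limit can be reached, how many agents it takes, and when indices suffice as messages.

\medskip
\textbf{Model Overview:} Agent $i$ has its own parameter $\theta_i$ and its own sequence of action sets. One unknown subspace in the list contains all the $\theta_i$. They may be tiny, may cancel on average, and may lie arbitrarily close to wrong subspaces. The action sets are \emph{oblivious} if they are fixed before play begins, and \emph{adaptive} if they may depend on past actions and rewards.

\medskip
\textbf{Motivating Example:} In the news recommendation example of \cite{css}, readers with the same political leaning share a subspace and have personal vectors inside it. That paper solves a separate problem for each reader. Our model treats a whole community of such readers at once, with a changing supply of articles for each of them.

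\medskip
Our \textbf{main contributions} are the following.

\medskip
\textbf{1. The minimax regret:} For oblivious finite action sets, the regret per agent is $\sqrt{DT}$ up to logarithmic factors (Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:D}
D=m+\min\Big\{\frac{mK}{N},\ d\sqrt{\frac mN},\ d\Big\}.
\end{equation}
When $d\gg m$, about $\min\{K,d^2/m\}$ agents are therefore necessary and sufficient to match the oracle, however long the horizon is.

\medskip
\textbf{2. Model selection is nearly free in a population:} Take any $K$ bandit algorithms, one of which has regret $C\sqrt T$ for every agent. Our protocol SubDuel has regret $\tO(C\sqrt{T(1+K/N)})$ per agent and sends at most $K$ messages in total (Theorem~\ref{thm:duel}). No rewards or estimates leave an agent. For $K\le d/m$ subspaces, it is as good in the minimax sense as unlimited communication.

\medskip
\textbf{3. Adaptive action sets remove the gain:} For $m\ge2$ there is a rule for choosing action sets under which the observations of all agents are exactly independent of the true subspace. The regret per agent is then $\Omega(\sqrt{mT\min\{Km,d\}})$ for every $N$ (Theorem~\ref{thm:adaptive}).

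\medskip
\noindent\textbf{Related Work:} Index-only communication comes from \cite{gosine,css}. Personal parameters have also been studied when agents form clusters or are close to a common vector \cite{ghosh}. We assume neither.

With all $m$-dimensional subspaces as candidates, our model is the multi-task linear bandit. Bounds approaching the oracle rate are known for well-conditioned stochastic contexts \cite{yang21,cella} and for ellipsoidal action sets \cite{yang21,yang22}; see \cite{duong24,duong26} for tasks that arrive in sequence. Schur et al.\ \cite{schur} let heterogeneous agents vote on kernel indices, under conditions on signal strength and exploration. For general action sets, the best bound we know is $\tO(\sqrt{mdT}+d\sqrt{mT/N})$ per task, due to Hu et al.\ \cite{hu}. Its first term does not decrease with $N$. They proved a lower bound with $m\sqrt T$ in place of that term, and conjectured that the upper bound is tight. Section~\ref{sec:benefit} shows that the answer depends on whether the action sets are adaptive.

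For one agent, black-box selection among $K$ algorithms costs a factor polynomial in $K$ \cite{corral,pacchiano,balancing}. Logarithmic dependence on $K$ is possible for linear models if there is a well-conditioned exploration distribution \cite{alexp}.

We use several known ideas. Rejecting a model because its rewards fall behind those of another is the test of \cite{balancing}. Layers of independent samples are from \cite{auer,chu}, and weighting exploration by estimated gaps is from \cite{abe,falcon}. Ranking subspaces by the norm of a projection is from \cite{css}; we remove its bias by sample splitting, as in \cite{kong}. Our oblivious lower bound uses a signal of unknown sign, as in bandit phase retrieval \cite{phase}. Adaptively built action sets also drive the single-agent lower bounds of \cite{jin}.

\section{Problem Setup}

The agents know a \emph{dictionary} of $m$-dimensional subspaces $U_1,\dots,U_K$ of $\R^d$. We also write $U_k$ for a $d\times m$ matrix whose columns are an orthonormal basis. For an unknown index $k^*$, the parameters satisfy $\theta_i\in U_{k^*}$ and $\|\theta_i\|\le1$ for all $i\in[N]$.

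In round $t\in[T]$, agent $i$ sees a finite subset $\cA_{i,t}$ of the unit ball, plays $a_{i,t}\in\cA_{i,t}$, and receives $y_{i,t}=\ip{a_{i,t}}{\theta_i}+\eta_{i,t}$. Given the action, the noise is drawn independently of everything else from a mean-zero $1$-sub-Gaussian law. This law is unknown and may depend on the agent, round and action. Our lower bounds use rewards in $\{-1,1\}$.

Let $A$ bound the sizes of the action sets, with $A=\infty$ meaning no bound. The latter case covers compact action sets by passing to $1/T$-nets. Action sets are oblivious unless stated otherwise. They are revealed one round at a time.

\medskip
\textbf{Collaboration among Agents:} Between rounds, the agents may take turns broadcasting messages. The lower bounds allow unlimited communication.

\medskip
\textbf{Performance Metric:} The gap of an action is $g_{i,t}(a)=\max_{b\in\cA_{i,t}}\ip{b-a}{\theta_i}\in[0,2]$. The regret per agent is
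\[
R_T=\frac1N\sum_{i=1}^N\sum_{t=1}^T g_{i,t}(a_{i,t}).
\]
Averaging is necessary, since an agent cannot be helped if all other parameters are zero. Let $R_T^*$ be the minimax value of $\E[R_T]$ for the worst dictionary with the given $d,m,K$. We write $\|a\|_V^2=a^\top Va$. The symbols $c,c_1,c_2$ and $O(\cdot)$ involve only universal constants, and $\tO(\cdot)$ hides logarithmic factors.

\section{The SubDuel and SubPool Algorithms}

\textbf{Key Ideas and Intuition:} In SubDuel, each agent follows an \emph{incumbent} subspace and compares it with random \emph{challengers} on its own bandit. If a challenger earns clearly more, the incumbent is certainly wrong and is removed for everybody. Removal alone is too slow, since every new incumbent may be wrong too. So the winner also receives a \emph{ticket}, which makes it more likely to be drawn as a challenger. Each ticket requires a removal, so wrong subspaces can never flood the pool of tickets.

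When $K$ is very large, the agents cannot try all subspaces. In SubPool they collect a little data in every direction and combine it into a shortlist. \emph{Every} shortlisted subspace fits the parameters on average. The agents can therefore regularize towards whichever mixture of them needs the least exploration.

\subsection{Description of SubDuel}

SubDuel does not use linearity. It applies to arbitrary mean rewards in $[-1,1]$ that are fixed in advance for each agent, round and action. Its input is $K$ \emph{learners}. A learner keeps a record of the rounds on which it was trained. Given an action set, it proposes an action, and doing so does not change its record.

\begin{assumption}\label{as:base}
For a known $C\ge1$ and $\delta=(2KNT)^{-5}$, some learner $k^*$ has the following property. Let a fresh copy play and be trained on any deterministic subsequence of the rounds of any agent. Then with probability at least $1-\delta$, for every $n$, the total gap of its first $n$ actions is at most $C\sqrt n$.
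\end{assumption}

In our model, learner $k$ runs on the features $U_k^\top a$. OFUL \cite{oful} gives $C=O(m\log(T/\delta))$. SupLinUCB \cite{chu} with the doubling trick gives $C=\sqrt m\polylog(AT/\delta)$. (The analysis in \cite{chu} uses bounded rewards only through Hoeffding's inequality, which also holds for our noise.)

Put $\iota=\log(2KNT)$. For a large constant $c_1$, set
\[
\tau=\lceil T\min\{1,N/K\}\rceil,\quad u=c_1C\iota\sqrt\tau,\quad S=\lfloor\log_4\tau\rfloor,\quad
\rho_s=4^{-s}/8,\quad h_s=2^{-s}u .
\]

\textbf{Initialization:} All $K$ indices are \emph{live}. There are $2K$ tickets. Ticket $k\le K$ is owned by index $k$, and the others have no owner yet.

\medskip
\textbf{Starting a Session:} Each agent divides its time into sessions. At the start of a session it draws an incumbent uniformly from the live indices and starts a fresh copy of that learner. For each $s=0,\dots,S$ it creates $2^s$ \emph{lanes} of level $s$. Each lane draws a ticket independently and uniformly from $[2K]$. A lane opens in the first round of the session in which its ticket has an owner. It then starts a fresh copy of the owner, called its challenger, and a score $Y=0$.

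\medskip
\textbf{Actions Chosen in a Session:} In each round the incumbent makes a proposal, and the agent independently draws a label. The label is \textsf{train} with probability $1/2$. For each lane $\lambda$ of level $s$, it is $(\lambda,+)$ with probability $\rho_s$ and $(\lambda,-)$ with probability $\rho_s$. Otherwise it is \textsf{idle}. This is possible because $\sum_s2^s\cdot2\rho_s<1/2$.
\begin{itemize}
\item On $(\lambda,+)$ with $\lambda$ open, the agent plays the challenger's proposal, trains the challenger, and adds the reward to the score of $\lambda$.
\item In every other case it plays the incumbent's proposal. On \textsf{train} it trains the incumbent. On $(\lambda,-)$ with $\lambda$ open it subtracts the reward from the score of $\lambda$.
\end{itemize}
A lane of level $s$ closes for the rest of the session when its score falls below $-3h_s$.

\medskip
\textbf{Communications:} After each round the agents take turns. If an agent's incumbent is still live and one of its lanes, of level $s$, has score above $3h_s$, it \emph{votes}: it broadcasts the indices of the incumbent and of that lane's challenger. The incumbent ceases to be live, and the challenger's index receives the next unowned ticket. A session ends after the round in which its incumbent ceases to be live, or after $\tau$ rounds. If no index is live, the agents play arbitrarily.

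\subsection{Description of SubPool}

SubPool shares all data. For a large constant $c_2$, put
\begin{gather*}
H=\log(2KNT),\qquad \Gamma=c_2(\sqrt{NmH}+H),\qquad \ell=\min\{m,\log_2(2A)\},\\
\kappa=N\ell/\Gamma,\qquad \varepsilon=\sqrt{(m+d/\kappa)/(\ell T)},\qquad J=\lceil\log_2(2T)\rceil .
\end{gather*}
There are $J$ layers. In each layer, agent $i$ keeps two \emph{screening} sets of samples and one \emph{fitting} set. We suppress the layer and round in the notation.

The screening sets have Gram matrices $V_i',V_i''$, each of the form $I/N+\sum aa^\top$. The corresponding ridge estimates are $\theta_i',\theta_i''$. The fitting set has Gram matrix $W_i=I+\sum aa^\top$. Let $V_i=(V_i'^{-1}+V_i''^{-1})^{-1}$, and let $\Pi_{i,k}$ be the orthogonal projection onto $V_i^{1/2}U_k$. For a distribution $q$ on $[K]$, define
\begin{gather*}
\Lambda_{i,k}=\kappa V_i^{1/2}(I-\Pi_{i,k})V_i^{1/2},\qquad \Lambda_i(q)=\textstyle\sum_kq_k\Lambda_{i,k},\\
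M_i(q)=W_i+\Lambda_i(q),\qquad \phi_i(a,q)=\log\big(1+\|a\|^2_{M_i(q)^{-1}}\big).
\end{gather*}

In each round, all agents enter layer $1$ with gap estimates $\hat g_i^0\equiv0$. An agent leaves the round as soon as it plays. Layer $j$ uses the weights $w_i(a)=2^{-j}+\hat g_i^{j-1}(a)$ and only samples from earlier rounds. It has four steps.
\begin{enumerate}
\item \textsc{Screen.} If some $a\in\cA_{i,t}$ has $\|a\|^2_{V_i'^{-1}}>\kappa\varepsilon w_i(a)/4$, agent $i$ plays it and adds the sample to its first screening set. Otherwise it applies the same rule to its second screening set.
\item \textsc{Shortlist.} Compute $Z_k=\sum_{i=1}^N\ip{V_i^{1/2}\theta_i'}{\Pi_{i,k}V_i^{1/2}\theta_i''}$, and let $\mathcal K=\{k:Z_k\ge\max_{k'}Z_{k'}-\Gamma\}$.
\item \textsc{Fit or pass.} Find a saddle point $(q,\pi)$ of
\begin{equation}\label{eq:game}
\min_q\max_\pi\ \sum_i\sum_{a\in\cA_{i,t}}\pi_i(a)\big(\phi_i(a,q)-\varepsilon w_i(a)\big).
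\end{equation}
Here $i$ ranges over the agents that have not yet played, $q$ is a distribution on $\mathcal K$, and $\pi_i$ is a distribution on $\cA_{i,t}\cup\{\textsf{pass}\}$. Agent $i$ samples from $\pi_i$. If it draws an action, it plays it and adds the sample to its fitting set.
\item \textsc{Update.} An agent that passes computes $\hat\theta_i=M_i(q)^{-1}\sum ay$ from its fitting set. It moves on with $\hat g_i^j(a)=\min\{2,\max_{b\in\cA_{i,t}}\ip{b-a}{\hat\theta_i}\}$.
\end{enumerate}
An agent that passes all layers plays an action with $\hat g_i^J(a)=0$.

\medskip
\noindent\textbf{Remark:} The identity $\log(1+a^\top M^{-1}a)=-\log(1-a^\top(M+aa^\top)^{-1}a)$ shows that $\phi_i$ is convex in $q$. The objective in \eqref{eq:game} is linear in $\pi$, so a saddle point exists by the minimax theorem.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $2m\le d$, $T\ge d^2$ and $2Km\le A<\infty$. For all $K$ and $N$, with $D$ as in \eqref{eq:D},
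\[
\frac{c\sqrt{DT}}{\log^2(2Km)}\ \le\ R_T^*\ \le\ \sqrt{DT}\,\polylog(ANT).
\]
The lower bound holds with one fixed action set for all agents and rounds, and with subspaces that pairwise meet only in $0$.
\end{theorem}

The upper bound follows from the next two theorems.

\begin{theorem}\label{thm:duel}
Under Assumption~\ref{as:base}, SubDuel makes at most $K$ broadcasts of $2\lceil\log_2K\rceil$ bits each, and
\[
\E[R_T]=O\Big(C\sqrt{T(1+K/N)}\,\log^3(2KNT)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:pool}
Suppose only that each $\theta_i$ has norm at most $1$ and is within distance $(2NT)^{-1/2}$ of $U_{k^*}$. For every $A\le\infty$, SubPool satisfies
\[
\E[R_T]=O\big(\log^2(2NT\Gamma)\big)\cdot\Bigg(
\underbrace{\sqrt{m\ell T}}_{\text{oracle regret}}
+\underbrace{\sqrt{dT\Big(\sqrt{\tfrac{mH}{N}}+\tfrac HN\Big)}+d}_{\text{cost of subspace search}}\Bigg).
\]
\end{theorem}

Both bounds need oblivious action sets.

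\begin{theorem}\label{thm:adaptive}
Let $2\le m\le d$, $T\ge md$ and $d'=\min\{Km,d\}$. There is a dictionary such that, for every $N$ and every algorithm, adaptive action sets can force
\begin{enumerate}
\item[(a)] $\E[R_T]\ge\sqrt{d'T}/30$ with at most $d'$ actions per round;
\item[(b)] $\E[R_T]\ge\sqrt{md'T}/51$ with $A=\infty$.
\end{enumerate}
Each action set is a known deterministic function of that agent's own past actions and rewards.
\end{theorem}

\noindent\textbf{Remarks:}

1. \textbf{When indices suffice.} Whether messages other than indices can reduce regret is raised in \cite{css}. With personal parameters, they cannot improve the minimax rate by more than logarithmic factors whenever $mK/N$ attains the minimum in \eqref{eq:D}. This includes all $N$ if $K\le d/m$.

2. \textbf{No gain under adaptivity.} The union of the subspaces spans at most $d'$ dimensions and has metric entropy $\tO(m+\log K)$. The optimistic algorithm of \cite{eluder} therefore gives a lone agent regret $\tO(\sqrt{(m+\log K)d'T})$. Theorem~\ref{thm:adaptive}(b) matches this up to logarithmic factors for every $N$.

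\subsection{Proof Sketch}

\textbf{Theorem~\ref{thm:duel}} (Appendix~\ref{app:duel}). If an incumbent loses about $2^su$, then any of the $2^s$ lanes of level $s$ would detect it if it held a ticket of $k^*$. So each $u$ units of regret give $k^*$ about one chance to win, however unevenly the regret is spread over agents. When $k^*$ owns $j$ tickets, a chance succeeds with probability about $j/K$. The regret before its next win is then about $uK/j$. There are at most $K$ votes, and $\sum_{j\le K}uK/j\approx uK\log K$.

\textbf{Theorem~\ref{thm:pool}} (Appendix~\ref{app:pool}). The true index is on the shortlist. By the saddle point property, the exploration chosen in \eqref{eq:game} is informative under the true subspace in particular. A determinant identity bounds this information by $\tO(m)$ per agent, however often the shortlist changes.

\textbf{Theorem~\ref{thm:main}} (Appendix~\ref{app:lower}). Each parameter is a random signed basis vector of the true subspace. Unless an agent plays that very vector, it sees only a weak signal of unknown sign. A random dictionary makes the low moments of this signal nearly the same for all subspaces.

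\textbf{Theorem~\ref{thm:adaptive}} (Appendix~\ref{app:adaptive}). For each candidate subspace, compute the posterior mean of $\theta_i$ as if that candidate were correct. Offer only actions orthogonal to all these means. Every reward is then a fair coin under every hypothesis.

\section{Benefit of Collaboration in High Dimensions}\label{sec:benefit}

We now allow arbitrary action sets, for which the oracle rate is $m\sqrt T$.

\begin{corollary}\label{cor}
Let $A=\infty$ and $T\ge d^2$.
\begin{enumerate}
\item[(a)] Let $K=N=d/m$, the high-dimensional regime of \cite{css}. With oblivious action sets, SubDuel has regret $\tO(m\sqrt T)$ with at most one broadcast per agent on average.
\item[(b)] Let the common subspace be arbitrary, with no dictionary given. With oblivious action sets, regret
$\tO\big(m\sqrt T+\sqrt{mdT}\,(d/N)^{1/4}+d\sqrt{mT/N}\big)$
is attainable. This is the oracle rate once $N\ge d^3/m^2$.
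\item[(c)] In the setting of (b), with adaptive action sets and $2\le m\le N$, the minimax regret is $\sqrt{mdT}+d\sqrt{mT/N}$ up to logarithmic factors.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:duel} with OFUL. For (b), take a $(2NT)^{-1/2}$-net of the orthonormal $d\times m$ matrices in operator norm. It needs at most $(3\sqrt{2NT})^{md}$ elements, so Theorem~\ref{thm:pool} applies with $H=O(md\log(2NT))$. For (c), Hu et al.\ \cite{hu} prove the stated upper bound, and the lower bound $\Omega(d\sqrt{mT/N})$ for $m\le N$. Theorem~\ref{thm:adaptive}(b) with $K\ge d/m$ supplies the term $\sqrt{mdT}$.
\end{proof}

So the conjecture of \cite{hu} holds for adaptive action sets at every rank $m\ge2$. For oblivious action sets it fails when $N\gg d\gg m$.

\section{Conclusions and Open Problems}

Agents that share only a subspace can divide the cost of finding it, provided that their action sets do not react to their play. Several questions remain. SubDuel uses broadcasts, and we do not know whether the pairwise gossip of \cite{css} suffices. Theorem~\ref{thm:main} hides powers of $\log K$ and $\log A$, so it does not give the exact rate for exponentially large dictionaries or action sets. Finally, the adaptive construction needs two dimensions per subspace, and the case $m=1$ is open.

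\appendix

\section{Proof of Theorem~\ref{thm:duel}}\label{app:duel}

Each vote removes a live index, so there are at most $K$ votes. We assume $NT\ge K$, since otherwise the regret bound is trivial.

\subsection{Definitions and Notations}

For every session $\sigma$, lane $\lambda$ and ticket $x$, we define a \emph{duel} $(\sigma,\lambda,x)$. It records what the lane would do if it held $x$.

The duel begins in the first round of $\sigma$ in which $x$ has an owner, with its own fresh copy of the owner and its own score $Y$. On label $(\lambda,+)$, it draws an independent reward for its copy's proposal, trains the copy, and adds the reward to $Y$. On label $(\lambda,-)$, it subtracts the reward of the incumbent's proposal. It stops when $|Y|>3h_s$, where $s$ is the level of $\lambda$. It \emph{fires} if it stops with $Y>3h_s$.

Let $X_{\sigma,\lambda}$ be the ticket actually drawn. We realize the algorithm by letting lane $\lambda$ follow the duel $(\sigma,\lambda,X_{\sigma,\lambda})$. Action sets are oblivious, and incumbents learn only on \textsf{train} rounds. Hence \emph{the incumbents, the labels and all duels depend on the drawn tickets only through the votes}.

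For a set $I$ of rounds of a session, let $G(I)$ be the total gap of the incumbent's proposals in $I$, whether played or not. Let $G_\sigma$ be this total for the whole session. For a duel and an initial interval $I$ of its rounds, let $G^-$ be the part of $G(I)$ coming from $(\lambda,-)$ rounds. Let $G^+$ be the total gap of the challenger's proposals on the $(\lambda,+)$ rounds of $I$. Let $Q$ be the number of sessions of all agents.

\subsection{Intermediate Results}

\begin{lemma}\label{lem:conc}
For $c_1$ large enough, the following event $\mathcal E$ has probability $1-O(1/T)$. For every duel, of level $s$, and every initial interval $I$ of its rounds,
\begin{enumerate}
\item[(i)] $|Y-(G^--G^+)|\le h_s$ at the end of $I$;
\item[(ii)] $\rho_sG(I)/2-h_s\le G^-\le2\rho_sG(I)+h_s$;
\item[(iii)] $G^+\le h_s$ if $k^*$ owns the ticket.
\end{enumerate}
Moreover, (iv) $G_\sigma\le u$ for every session with incumbent $k^*$.
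\end{lemma}

\begin{proof}
Condition on the past at the start of a session or duel. Imagine that it continues for $\tau$ rounds, or until $T$, regardless of votes and thresholds. Each statement below fails with probability $O(\delta)$.

Since $4^{-s}\tau\ge1$, the lane is drawn in $n=O(\iota4^{-s}\tau)$ rounds. Condition on which rounds these are. Their signs are independent and fair. In such a round, $Y-(G^--G^+)$ changes by the sign times the sum of the optimal mean reward and the noise. These are martingale differences with sub-Gaussian variance proxy $2$. Their partial sums are $O(\sqrt{n\iota})=O(\iota2^{-s}\sqrt\tau)$, which gives (i).

The label is independent of the incumbent's proposal. So the increments of $G^-$ lie in $[0,2]$, and their conditional means sum to $\rho_sG(I)$. The multiplicative Chernoff bound for adapted sequences gives (ii), with additive error $O(\iota)\le h_s$.

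Given all labels, each copy is trained on a deterministic subsequence of rounds. Assumption~\ref{as:base} gives $G^+\le C\sqrt n\le h_s$, which is (iii). It also bounds the gap of incumbent $k^*$ on \textsf{train} rounds by $C\sqrt\tau$. The Chernoff bound then gives $G_\sigma\le4C\sqrt\tau+O(\iota)\le u$.

A union bound over at most $NT\cdot2\sqrt T\cdot2K$ duels completes the proof.
\end{proof}

\begin{lemma}\label{lem:facts}
On $\mathcal E$, the following hold.
\begin{enumerate}
\item[(a)] The index $k^*$ stays live.
\item[(b)] A duel of level $s$ whose ticket is owned by $k^*$ has fired by the time the incumbent's proposals since the duel began have total gap above $96\cdot2^su$.
\item[(c)] The regret incurred in session $\sigma$ is at most $\frac32G_\sigma+6(S+1)u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Against incumbent $k^*$, every score satisfies $Y\le2\rho_su+2h_s<3h_s$.

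(b) By (i) and (iii), $Y\ge G^--2h_s\ge-2h_s$, so the duel can stop only by firing. By (ii), $Y\ge\rho_sG(I)/2-3h_s$. This exceeds $3h_s$ when $G(I)>96\cdot2^su$.

(c) Before its last open round, a lane has $Y\ge-3h_s$. At that time $G^+\le2\rho_sG_\sigma+5h_s$ by (i) and (ii). The last round adds at most $2\le h_s$. Summing over lanes gives at most $G_\sigma/2+6(S+1)u$. All other rounds cost at most $G_\sigma$ in total.
\end{proof}

\begin{lemma}\label{lem:sessions}
$\E[Q]\le4K+2N(\log_2K+3)$.
\end{lemma}

\begin{proof}
At most $K$ sessions end with the agent's own vote. At most $N+NT/\tau\le2N+K$ end by reaching length $\tau$ or the horizon. Call the others \emph{interrupted}.

Consider a session of agent $i$ that starts with live set $\mathcal L$. Run the other agents from this time as if $i$ never voted again. They remove indices in an order that is independent of the incumbent just drawn by $i$. Call the session \emph{unlucky} if this incumbent is among the first $\lfloor|\mathcal L|/2\rfloor$ indices so removed. Given the past, this has probability at most $1/2$. So the expected number of unlucky sessions is at most $\E[Q]/2$.

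During an interrupted session, the true process agrees with this hypothetical one. If the session is not unlucky, more than half of $\mathcal L$ is removed during it. This can happen at most $\log_2K+1$ times per agent. Hence $\E[Q]\le\E[Q]/2+2K+N(\log_2K+3)$.
\end{proof}

\begin{lemma}\label{lem:tickets}
$\E\big[\mathbf 1_{\mathcal E}\sum_\sigma G_\sigma\big]=O\big(u\iota\,(K+\E[Q])\big)$.
\end{lemma}

\begin{proof}
Reveal the incumbents, labels and duels as they evolve, but keep the drawn tickets hidden. When it is an agent's turn and its incumbent is live, go through its duels $(\sigma,\lambda,x)$ that fired in this round. For each, ask whether $X_{\sigma,\lambda}=x$, and stop at the first positive answer. Call each question a \emph{trial}. The votes are exactly the successful trials.

Everything revealed depends on the drawn tickets only through earlier answers. So at each trial, $X_{\sigma,\lambda}$ is conditionally uniform on the tickets not yet tried for that lane. Each trial therefore succeeds with conditional probability at least $1/(2K)$.

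Let $n_b$ count the trials on tickets of $k^*$ made while $k^*$ owns fewer than $2^{b+1}$ tickets. Each success gives $k^*$ a ticket, so fewer than $2^{b+1}$ of them succeed. It follows that
\begin{equation}\label{eq:trials}
\E[n_b]\le2K\cdot2^{b+1}.
\end{equation}

Let \emph{phase} $b$ consist of the rounds at whose start $k^*$ owns between $2^b$ and $2^{b+1}-1$ tickets. There are $O(\iota)$ phases. Let $I_{\sigma,b}$ be the rounds of $\sigma$ in phase $b$, with the last one deleted. If this set is nonempty, both the session and the phase continue after it. So every duel of $\sigma$ on a ticket of $k^*$ that fires by the end of $I_{\sigma,b}$ is tried and counted in $n_b$. This includes duels that fired in earlier phases.

Suppose that $\mathcal E$ holds and $G(I_{\sigma,b})>96u$. Let $s$ be the largest integer with $96\cdot2^su<G(I_{\sigma,b})$. Then $s\le S$, because $G_\sigma\le2\tau$ and $u\ge\sqrt\tau$. Consider the $2^{s+b}$ duels formed by a lane of level $s$ and one of the first $2^b$ tickets of $k^*$. All have begun by the start of $I_{\sigma,b}$. By Lemma~\ref{lem:facts}(b), all have fired by its end. Since $G(I_{\sigma,b})\le192\cdot2^su$, we obtain on $\mathcal E$
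\[
\sum_\sigma G(I_{\sigma,b})\le96uQ+192u\,2^{-b}n_b .
\]
The deleted rounds add at most $2Q$ per phase. Take expectations, use \eqref{eq:trials}, and sum over $b$.
\end{proof}

\subsection{Completing the Proof}

By Lemmas~\ref{lem:conc}--\ref{lem:tickets}, $N\,\E[R_T]=O(u\iota^2(N+K))$. Since $NT\ge K$, we have $\tau\le2T\min\{1,N/K\}$. Thus $\sqrt\tau\,(1+K/N)=O(\sqrt{T(1+K/N)})$, and the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

\subsection{Definitions and Notations}

Put $\iota'=\log(2NT\Gamma)$. We assume $\varepsilon\le1/3$, since otherwise the bound is trivial. All weights are at most $3$, so $\varepsilon w_i(a)\le1$. Write $B_i=\kappa V_i$. An agent that reaches step 3 satisfies
\begin{equation}\label{eq:screened}
\|a\|^2_{B_i^{-1}}\le\varepsilon w_i(a)/2\qquad\text{for all }a\in\cA_{i,t}.
\end{equation}

Draw the noise in advance, independently for each agent, round, action, layer and sample set. Use separate randomization in each layer. Because action sets are oblivious, we have two independence properties.
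\begin{enumerate}
\item[(I1)] The screening actions of layer $j$ are determined by the lower layers. So they are independent of the screening noise of layer $j$.
\item[(I2)] The fitting actions, passes and mixtures $q$ of layer $j$ are determined by the lower layers and by the screening data and randomization of layer $j$. So they are independent of the fitting noise of layer $j$.
\end{enumerate}

\subsection{Intermediate Results}

\begin{lemma}\label{lem:shortlist}
Fix a round and a layer. With probability at least $1-1/(NT)$, we have $k^*\in\mathcal K$, and $\sum_i\theta_i^\top\Lambda_{i,k}\theta_i\le9N\ell$ for every $k\in\mathcal K$.
\end{lemma}

\begin{proof}
Condition on the lower layers and use (I1). Let $\theta_i^\circ$ be the point of $U_{k^*}$ nearest to $\theta_i$. Stack the agents' vectors as $x=(V_i^{1/2}\theta_i^\circ)_i$, and put $\Pi_k=\bigoplus_i\Pi_{i,k}$. Since $V_i\preceq2TI$, the vector $(V_i^{1/2}\theta_i)_i$ is within distance $1$ of $x$.

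Write $(V_i^{1/2}\theta_i')_i=x+e'$ and $(V_i^{1/2}\theta_i'')_i=x+e''$. The vectors $e',e''$ are independent. Since $V_i\preceq V_i'$, the ridge bias $N^{-1}V_i^{1/2}V_i'^{-1}\theta_i$ has squared norm at most $1/N$. Hence $\|\E e'\|\le2$. For the same reason, $e'-\E e'$ is $1$-sub-Gaussian in every direction. Both facts also hold for $e''$.

Fix $k$. Put $\Xi=\Pi_{k^*}-\Pi_k$ and $r_k=\|(I-\Pi_k)x\|$. Then $\|\Xi\|\le1$, the rank of $\Xi$ is at most $2Nm$, and $\Xi x=(I-\Pi_k)x$. Therefore
\[
Z_{k^*}-Z_k=r_k^2+\ip{\Xi x}{e'+e''}+\ip{e'}{\Xi e''}.
\]
The following hold together with probability at least $1-1/(KNT)$. The middle term is $O(r_k\sqrt H)$ in absolute value. A net argument in the range of $\Xi$ gives $\|\Xi e''\|=O(\sqrt{Nm+H})$. Conditionally on $e''$, the last term is $O(\sqrt H\,\|\Xi e''\|)$ in absolute value.

For large $c_2$, a union bound now gives $Z_{k^*}-Z_k\ge r_k^2/2-\Gamma$ for all $k$. So $k^*\in\mathcal K$, and each $k\in\mathcal K$ has $r_k^2\le4\Gamma$. For such $k$, $\sum_i\theta_i^\top\Lambda_{i,k}\theta_i\le\kappa(r_k+1)^2\le9\kappa\Gamma=9N\ell$.
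\end{proof}

\begin{lemma}\label{lem:cost}
Fix a layer. Let $\mathcal W_{\rm scr}$ and $\mathcal W_{\rm fit}$ be the sums of $w_i(a)$ over all its screening plays and all its fitting plays. Then
\[
\mathcal W_{\rm scr}=O\Big(Nd\iota'\Big(1+\frac1{\kappa\varepsilon}\Big)\Big),\qquad
\E[\mathcal W_{\rm fit}]=O\Big(\frac{Nm\iota'}{\varepsilon}\Big).
\]
\end{lemma}

\begin{proof}
A play into the first screening set has $w_i(a)\le(3+\frac4{\kappa\varepsilon})\min\{1,\|a\|^2_{V_i'^{-1}}\}$. This minimum is at most twice the resulting increase of $\log\det V_i'$. The total increase is at most $d\log(1+NT)$. The second screening set is treated in the same way, which proves the first bound.

The value of \eqref{eq:game} is nonnegative, because all agents may pass. If $k^*\in\mathcal K$, the point mass at $k^*$ is available to the minimizer. So the saddle point satisfies
\[
\varepsilon\sum_{i,a}\pi_i(a)w_i(a)\le\sum_{i,a}\pi_i(a)\phi_i(a,k^*).
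\]
If $k^*\notin\mathcal K$, the left side is at most $N$. Summing over rounds and using Lemma~\ref{lem:shortlist},
\begin{equation}\label{eq:dual}
\varepsilon\,\E[\mathcal W_{\rm fit}]\le1+\E\sum_{\text{fitting plays}}\phi_i(a,k^*).
\end{equation}

Drop the index $i$ and write $U=U_{k^*}$, so that $\Lambda_{k^*}=B-BU(U^\top BU)^{-1}U^\top B$. We use the Schur determinant formula and the identity $B-B(W+B)^{-1}B=(W^{-1}+B^{-1})^{-1}$. They give
\[
\det(W+\Lambda_{k^*})=\frac{\det(W+B)\,\Psi(W,B)}{\det(U^\top BU)},\qquad
\Psi(W,B)=\det\big(U^\top(W^{-1}+B^{-1})^{-1}U\big).
\]
Now $\phi(a,k^*)$ is the increase of $\log\det(W+\Lambda_{k^*})$ when $aa^\top$ is added to $W$. Hence
\[
\phi(a,k^*)=\log\big(1+\|a\|^2_{(W+B)^{-1}}\big)+\log\frac{\Psi(W+aa^\top,B)}{\Psi(W,B)}.
\]
The first term is at most $\varepsilon w(a)/2$ by \eqref{eq:screened}. The function $\Psi$ is increasing in both arguments, and both increase with time. It stays between $(1+2\Gamma)^{-m}$ and $(1+T)^m$. So the second terms sum to $O(m\iota')$ for each agent. Substituting in \eqref{eq:dual} gives $\varepsilon\E[\mathcal W_{\rm fit}]\le\frac\varepsilon2\E[\mathcal W_{\rm fit}]+O(Nm\iota')$.
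\end{proof}

\begin{lemma}\label{lem:error}
Fix a round and a layer. There are random variables $\beta_i\ge0$ with $\E\sum_i\beta_i^2=O(N\ell\iota')$ such that every agent that passes satisfies
\[
|\ip{a}{\hat\theta_i-\theta_i}|\le w_i(a)/8+4\varepsilon\beta_i^2\qquad\text{for all }a\in\cA_{i,t}.
\]
\end{lemma}

\begin{proof}
Write $M_i=M_i(q)$. Since $\pi$ is a best response to $q$, an agent can pass only if $\phi_i(a,q)\le\varepsilon w_i(a)$ for all $a$. In that case $\|a\|^2_{M_i^{-1}}\le2\varepsilon w_i(a)$.

Let $\zeta_i=\sum a\eta$ over the fitting set. Then $\hat\theta_i-\theta_i=M_i^{-1}\big(\zeta_i-(I+\Lambda_i(q))\theta_i\big)$. Define
\[
\nu_i=\max_{a\in\cA_{i,t}}\frac{|a^\top M_i^{-1}\zeta_i|}{\|a\|_{M_i^{-1}}},\qquad
\beta_i=\nu_i+\|\theta_i\|_{I+\Lambda_i(q)},
\]
with $0/0=0$. Since $I+\Lambda_i(q)\preceq M_i$, the error at $a$ is at most $\beta_i\sqrt{2\varepsilon w_i(a)}\le w_i(a)/8+4\varepsilon\beta_i^2$.

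We always have $\sum_i\theta_i^\top\Lambda_i(q)\theta_i\le2\kappa NT$. Together with Lemma~\ref{lem:shortlist}, this gives
\[
\E\sum_i\|\theta_i\|^2_{I+\Lambda_i(q)}\le N+9N\ell+2\kappa=O(N\ell).
\]

By (I2), $\nu_i$ is conditionally the largest absolute value of at most $A$ variables that are $1$-sub-Gaussian. So $\E\nu_i^2=O(\log(2A))$. We also need a bound free of $A$. Since $\nu_i\le\|\zeta_i\|_{M_i^{-1}}$, property (I2) and convexity of the inverse give
\[
\E\nu_i^2\le\E\tr\big((W_i-I)M_i^{-1}\big)\le\E\sum_kq_k\tr\big((W_i-I)(W_i+\Lambda_{i,k})^{-1}\big).
\]
The matrix $(W_i+\Lambda_{i,k})^{-1}-(W_i+B_i)^{-1}$ has rank at most $m$ and lies between $0$ and $W_i^{-1}$. So each trace on the right is at most $m+\tr((W_i-I)B_i^{-1})$. By \eqref{eq:screened} and the monotonicity of $B_i$, we have $\sum_i\tr((W_i-I)B_i^{-1})\le\varepsilon\mathcal W_{\rm fit}/2$. Lemma~\ref{lem:cost} now gives $\E\sum_i\nu_i^2=O(Nm\iota')$.
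\end{proof}

\subsection{Completing the Proof}

Fix an agent and a round, and write $g=g_{i,t}$. Let $\beta^{(j)}$ be the agent's variable from Lemma~\ref{lem:error} in layer $j$. For each layer it passes, let $e_j\ge0$ be the least number with $|\hat g^j(a)-g(a)|\le g(a)/2+e_j$ for all $a$. Define $e_0$ in the same way, so that $e_0\le1$.

In layer $j$ we have $w(a)\le2^{-j}+\frac32g(a)+e_{j-1}$. By Lemma~\ref{lem:error}, the estimation error at $a$ is at most $g(a)/2+F$, where
\[
F=(2^{-j}+e_{j-1})/8+4\varepsilon(\beta^{(j)})^2 .
\]
It follows that $\max_b\ip b{\hat\theta}$ is within $F$ of the optimal mean reward. So $e_j\le2F$, since clipping at $2$ only reduces the error. By induction, $e_j\le2^{-j}+8\varepsilon\sum_{j'\le j}(\beta^{(j')})^2$.

An action played in layer $j$ therefore has gap
\[
g(a)\le2\hat g^{j-1}(a)+2e_{j-1}\le4w(a)+16\varepsilon\sum_{j'<j}(\beta^{(j')})^2 .
\]
An action played after all layers has gap at most $2e_J\le1/T+16\varepsilon\sum_{j'\le J}(\beta^{(j')})^2$. Summing over agents and rounds, Lemmas~\ref{lem:cost} and~\ref{lem:error} give
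\[
\E[R_T]=O\Big(J\iota'\Big(\frac{m+d/\kappa}{\varepsilon}+d+\varepsilon\ell T\Big)\Big)
=O\Big(\iota'^2\big(\sqrt{T(m\ell+d\Gamma/N)}+d\big)\Big).
\]
This is the stated bound. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:lower}

For the upper bound, use the best of three algorithms. Up to logarithmic factors, SubDuel with SupLinUCB gives $\sqrt{T(m+mK/N)}$. SubPool gives $\sqrt{T(m+d\sqrt{m/N})}$, because $d\le\sqrt T$. Separate copies of SupLinUCB in $\R^d$ give $\sqrt{dT}$.

We turn to the lower bound. Rewards lie in $\{-1,1\}$. The \emph{transcript} consists of the algorithm's random seed and all actions and rewards of all agents. For two such rewards with means $\mu$ and $\mu'$, where $|\mu'|\le1/2$,
\begin{equation}\label{eq:kl}
\KL(\mu\,\|\,\mu')\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le\tfrac43(\mu-\mu')^2 .
\end{equation}

\textbf{The oracle term.} This is the classical argument of \cite{acfs}. Let $e_1,\dots,e_m$ be an orthonormal basis of $U_1$, and offer the actions $\pm e_j$. Draw the $\theta_i$ independently and uniformly from $\{\pm\epsilon e_j\}$, with $\epsilon=\frac14\sqrt{m/T}$.

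Compare each value of $\theta_i$ with $\theta_i=0$, leaving the other agents unchanged. By \eqref{eq:kl}, the divergence from the latter law to the former averages at most $\frac43\epsilon^2T/m=1/12$. By Pinsker's inequality, the total variation distance averages at most $1/4$. So the expected fraction of optimal plays is at most $\frac1{2m}+\frac14\le\frac34$, and $R_T^*\ge\sqrt{mT}/16$.

Put $n=Km$ and $\gamma=\sqrt{6\log n/d}$. If $K<20$ or $\gamma>1/2$, then $D=O(m+\log n)$, and the oracle term suffices. From now on, $K\ge20$ and $\gamma\le1/2$.

\subsection{Definitions and Notations}

Let $\cP$ be a set of $n$ unit vectors in general position whose pairwise inner products are at most $\gamma$ in absolute value. Independent uniform vectors have this property with probability at least $1-n^2e^{-d\gamma^2/2}>0$. The action set is always $\cA=\pm\cP$. For a small constant $c$, put
\begin{gather*}
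r_0=\lceil\log_2m\rceil+2,\qquad p=4r_0\lceil\log(2n)\rceil,\qquad \omega=\sqrt{2p/m},\\
\epsilon^2=\frac cT\min\Big\{\frac nN,\ \frac{\min\{1,\sqrt{m/N}\}}{\gamma^2p^{3/2}}\Big\},\qquad
\alpha=\epsilon\gamma,\qquad s=\alpha^2T .
\end{gather*}
Then $\epsilon\le1/2$ and
\begin{equation}\label{eq:s}
s\le c\,p^{-3/2}\min\{1,\sqrt{m/N}\}.
\end{equation}
For $v,a\in\cA$, let $f_v(a)=\epsilon\ip av\mathbf 1\{a\ne\pm v\}$, so that $|f_v(a)|\le\alpha$. This is the mean reward under parameter $\epsilon v$, with its two large values erased.

Partition $\cP$ into groups $\cP_1,\dots,\cP_K$ of size $m$, and let $U_k$ be the span of $\cP_k$. Since $2m\le d$, these subspaces pairwise meet only in $0$. Let $\nu_k$ be uniform on $\pm\cP_k$, and let $\bar\nu$ be uniform on $\cA$. We choose the partition so that
\begin{equation}\label{eq:moments}
\Big|\int\prod_{j=1}^rf_v(a_j)\,(\nu_k-\bar\nu)(dv)\Big|\le\omega\alpha^r
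\qquad\text{for all }k,\ r\le r_0,\ a_1,\dots,a_r\in\cA .
\end{equation}
The integral is zero for $r=0$, and by symmetry also for odd $r$. For even $r$ and a uniformly random partition, each inequality fails with probability at most $2e^{-m\omega^2/2}=2e^{-p}$. This is Hoeffding's inequality for sampling without replacement \cite{hoeffding}. There are at most $Kr_0(2n)^{r_0}$ inequalities, so a suitable partition exists.

We use three laws. In each, the vectors $v_1,\dots,v_N$ are independent.
\begin{itemize}
\item Under $P_k$, $v_i\sim\nu_k$ and $\theta_i=\epsilon v_i$. This is a mixture of legal instances.
\item Under $P_k^\circ$, $v_i\sim\nu_k$ and agent $i$ has mean rewards $f_{v_i}$.
\item Under $\bar P$, $v_i\sim\bar\nu$ and agent $i$ has mean rewards $f_{v_i}$.
\end{itemize}
Let $L_{i,t}(v)=\prod_{t'\le t}(1+y_{i,t'}f_v(a_{i,t'}))$. Put $L_i^k=\int L_{i,T}\,d\nu_k$ and $\bar L_i=\int L_{i,T}\,d\bar\nu$. Relative to fair coin rewards, the transcript has density $\prod_iL_i^k$ under $P_k^\circ$ and $\prod_i\bar L_i$ under $\bar P$.

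\subsection{Intermediate Results}

\begin{lemma}\label{lem:close}
For every $k$, the laws of the transcript satisfy $\KL(\bar P\,\|\,P_k^\circ)=O(Np^3s^2/m)=O(c^2)$.
\end{lemma}

\begin{proof}
Let $\E_i$ be expectation under the density $\prod_{j\ne i}\bar L_j$. Under this law, the rewards of agent $i$ are fair coins given the past. Norms $\|\cdot\|_p$ refer to this law. Using $\log x\le x-1$ and $\E_i\bar L_i=\E_iL_i^k=1$,
\begin{equation}\label{eq:chi}
\KL(\bar P\|P_k^\circ)=\sum_i\E_i\Big[\bar L_i\log\frac{\bar L_i}{L_i^k}\Big]
\le\sum_i\E_i\frac{(\bar L_i-L_i^k)^2}{L_i^k}
\le\sum_i\|\bar L_i-L_i^k\|_4^2\,\|1/L_i^k\|_2 .
\end{equation}
For $|x|\le1/2$ and $|z|\ge1$,
\[
\tfrac12\big((1+x)^z+(1-x)^z\big)=(1-x^2)^{z/2}\cosh(z\operatorname{artanh}x)\le e^{2z^2x^2}.
\]
Hence $\E_iL_{i,t}(v)^z\le e^{2z^2s}$. By \eqref{eq:s}, this gives $\|L_{i,t}(v)\|_p\le2$. With Jensen's inequality it also gives $\|1/L_i^k\|_2\le2$.

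Fix $i$. For a tuple $\mathbf a=(a_1,\dots,a_r)\in\cA^r$, define
\[
F_t(\mathbf a)=\int L_{i,t}(v)\prod_{j=1}^rf_v(a_j)\,(\nu_k-\bar\nu)(dv),\qquad
x_r=\max_{t\le T}\ \max_{\mathbf a\in\cA^r}\|F_t(\mathbf a)\|_p .
\]
The empty tuple gives $\|\bar L_i-L_i^k\|_4\le x_0$. For each fixed tuple, $F_t(\mathbf a)$ is a martingale with increments $y_{i,t}F_{t-1}(\mathbf a,a_{i,t})$. The action $a_{i,t}$ is random, but it takes at most $2n$ values. So each increment has $p$-norm at most $(2n)^{1/p}x_{r+1}\le e\,x_{r+1}$.

Martingale differences $\xi_t$ satisfy $\|\sum_t\xi_t\|_p^2\le(p-1)\sum_t\|\xi_t\|_p^2$ for $p\ge2$ \cite{rio}. Therefore
\[
x_r\le\max_{\mathbf a\in\cA^r}|F_0(\mathbf a)|+e\sqrt{pT}\,x_{r+1}.
\]
The first term is zero for $r=0,1$, and is at most $\omega\alpha^r$ for $r\le r_0$ by \eqref{eq:moments}. Minkowski's inequality gives $x_{r_0}\le4\alpha^{r_0}$. With $\varrho=e\sqrt{ps}\le1/2$, unrolling the recursion yields
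\[
x_0\le\omega\sum_{r\ge2}\varrho^r+4\varrho^{r_0}\le2\omega\varrho^2+4\varrho^2/m=O\big(p^{3/2}s/\sqrt m\big).
\]
Substitute this in \eqref{eq:chi} and use \eqref{eq:s}.
\end{proof}

Let $\mathcal G_k$ be the event that the agents play actions in $\pm\cP_k$ at most $10NT/K$ times in total.

\begin{lemma}\label{lem:diag}
For every $k$, $|P_k(\mathcal G_k)-P_k^\circ(\mathcal G_k)|=O(\sqrt c)$.
\end{lemma}

\begin{proof}
Stop the process just before the first round whose actions would violate $\mathcal G_k$. The stopped transcript determines whether $\mathcal G_k$ occurs. Given the $v_i$, the two reward laws differ only when $a_{i,t}=\pm v_i$. By \eqref{eq:kl} and the chain rule, the divergence from $P_k^\circ$ to $P_k$ for the stopped transcript is at most
\begin{equation}\label{eq:stopped}
\tfrac43\epsilon^2\sum_{i,t}P_k^\circ\big(\text{round $t$ is played and }a_{i,t}=\pm v_i\big).
\end{equation}

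Under $P_k^\circ$, the posterior of $v_i$ before round $t$ is proportional to $L_{i,t-1}(v)$ on $\pm\cP_k$. The increments of $\log L_{i,t}(v)$ are $O(\alpha)$, and their conditional means are $O(\alpha^2)$. By Azuma's inequality and \eqref{eq:s}, all $2m$ values $L_{i,t-1}(v)$ lie in $[1/2,2]$, except with probability $4me^{-\Omega(1/s)}\le1/n$.

When they do, the posterior probability that $v_i=\pm a_{i,t}$ is at most $\frac4m\mathbf 1\{a_{i,t}\in\pm\cP_k\}$. So \eqref{eq:stopped} is at most
\[
\tfrac43\epsilon^2\Big(\frac4m\cdot\frac{10NT}{K}+\frac{NT}{n}\Big)=O\Big(\frac{\epsilon^2NT}{n}\Big)=O(c).
\]
Pinsker's inequality completes the proof.
\end{proof}

\subsection{Completing the Proof}

Under $\bar P$, some set $\pm\cP_k$ is played at most $NT/K$ times in expectation. For this $k$, Markov's inequality gives $\bar P(\mathcal G_k)\ge0.9$. By Lemmas~\ref{lem:close} and~\ref{lem:diag}, $P_k(\mathcal G_k)\ge1/2$ if $c$ is small enough.

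Since $K\ge20$, on $\mathcal G_k$ at least half of all plays are outside $\pm\cP_k$. Each has gap at least $\epsilon(1-\gamma)\ge\epsilon/2$. Hence $R_T^*\ge\epsilon T/8$. Finally, $\gamma^2p^{3/2}=O(\log^4(2n)/d)$, so $\epsilon^2T=\Omega((D-m)/\log^4(2n))$. Combining this with the oracle term proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\begin{lemma}\label{lem:blocks}
Let $E_{b,j}$, for $b\in[B]$ and $j\in[n]$, be mutually orthogonal planes in $\R^d$. Call $\bigoplus_jE_{b,j}$ block $b$. Suppose that each block is contained in a subspace of the dictionary, and that $T\ge n^2B/2$. Then adaptive action sets of size $B2^n$ can force $\E[R_T]\ge n\sqrt{BT}/12$, for every $N$ and every algorithm.
\end{lemma}

\begin{proof}
Fix orthonormal coordinates in each plane, and put $\epsilon^2=nB/(16T)$. Let $\nu_b$ be the uniform law on the vectors of block $b$ whose $2n$ coordinates are all $\pm\epsilon$. These vectors have norm at most $1/2$. Draw $b^*$ uniformly from $[B]$, and then draw the $\theta_i$ independently from $\nu_{b^*}$. Rewards lie in $\{-1,1\}$.

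\medskip
\emph{The action sets.} For each agent $i$, block $b$ and round $t$, let $\mu_{i,b,t}$ be the mean of the distribution proportional to
\begin{equation}\label{eq:post}
\nu_b(d\theta)\prod_{t'<t}\big(1+y_{i,t'}\ip{a_{i,t'}}\theta\big).
\end{equation}
In each plane $E_{b,j}$, choose by a fixed rule a unit vector $x_{i,b,j,t}$ orthogonal to $\mu_{i,b,t}$. Offer the unit vectors
\[
\cA_{i,t}=\Big\{\frac1{\sqrt n}\sum_{j=1}^n\sigma_jx_{i,b,j,t}\ :\ b\in[B],\ \sigma\in\{-1,1\}^n\Big\}.
\]
This set is a function of the agent's own past. Every action in it is orthogonal to $\mu_{i,b,t}$ for all $b$.

\medskip
\emph{The transcript is independent of $b^*$.} Given $b^*=b$ and the transcript before round $t$, the $\theta_i$ are independent with laws \eqref{eq:post}. So the $N$ rewards of round $t$ are conditionally independent, with means $\ip{a_{i,t}}{\mu_{i,b,t}}=0$. Thus all rewards are independent fair signs, whatever $b^*$ is.

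This has two consequences. Each agent has expected reward zero in every round. Also, each agent plays in block $b^*$ exactly $T/B$ times in expectation.

\medskip
\emph{Good actions remain available.} Fix $i$ and $t$, and write $x_j=x_{i,b^*,j,t}$. The optimal mean reward is $n^{-1/2}\sum_j|\ip{x_j}{\theta_i}|$.

Fix $j$ and let $\Theta=(\theta_1,\dots,\theta_N)$. Obtain $\Theta'$ by flipping the first coordinate of $\theta_i$ in the plane $E_{b^*,j}$, and call the new vector $\theta_i'$. The components of $\theta_i$ and $\theta_i'$ in that plane are orthogonal and have length $\sqrt2\epsilon$. Hence every unit vector $x$ in the plane satisfies
\[
|\ip x{\theta_i}|+|\ip x{\theta_i'}|\ge\sqrt2\,\epsilon .
\]
Let $P_\Theta$ be the law of the transcript given $\Theta$. For fixed $b^*$, the vector $x_j$ is a function of the transcript. Integrate the last inequality against $\min\{P_\Theta,P_{\Theta'}\}$. Since $\Theta$ and $\Theta'$ have the same law, this gives
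\[
\E|\ip{x_j}{\theta_i}|\ge\frac{\epsilon}{\sqrt2}\big(1-\E\,\mathrm{TV}(P_\Theta,P_{\Theta'})\big).
\]
The flip changes a mean reward only when agent $i$ plays in block $b^*$, and then by at most $2\epsilon/\sqrt n$. By \eqref{eq:kl} and the chain rule,
\[
\E\,\KL(P_\Theta\|P_{\Theta'})\le\frac43\cdot\frac{4\epsilon^2}{n}\cdot\frac TB=\frac13 .
\]
By the inequalities of Pinsker and Jensen, the expected total variation distance is below $1/2$. So the expected optimal reward in each round is at least $\sqrt n\,\epsilon/(2\sqrt2)$. The agent earns zero in expectation, and therefore
\[
\E[R_T]\ge\frac{T\sqrt n\,\epsilon}{2\sqrt2}=\frac{n\sqrt{BT}}{8\sqrt2}\ge\frac{n\sqrt{BT}}{12}.
\]
Some fixed $\Theta$ has at least this expected regret.
\end{proof}

\noindent\textbf{Completing the proof.} Let $K'=\min\{K,\lfloor d/m\rfloor\}$. Take a dictionary that contains $K'$ mutually orthogonal subspaces, and choose $\lfloor m/2\rfloor$ orthogonal planes in each. Note that $K'm\ge d'/2$ and $\lfloor m/2\rfloor\ge m/3$.

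For part (a), apply Lemma~\ref{lem:blocks} with $n=1$ and $B=K'\lfloor m/2\rfloor$. There are $2B\le d'$ actions, and the regret is at least $\sqrt{d'T/6}/12\ge\sqrt{d'T}/30$.

For part (b), apply it with $n=\lfloor m/2\rfloor$ and $B=K'$. The regret is at least $\sqrt{md'T/2}/36\ge\sqrt{md'T}/51$.

In both cases $n^2B\le md\le T$, so the lemma applies. \qed

\end{document}
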